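# Reaching Walrasian equilibrium from unsold stock: decentralized pricing when the Center buys in order of price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ firms with private, strongly convex, uniformly bounded costs, which post their own prices for $d$ goods. A Center buys the cheapest offers first, and each firm learns only what share of its own offer was left unsold. The Center's demand is fixed or, more generally, Lipschitz, bounded away from zero at relevant prices, and subject to a substitutes condition. Goods may be complements in production. The firms follow one rule on a common schedule: raise each price slightly, and cut it in proportion to the unsold share. We prove the following, with constants independent of $n$.

1. Outputs converge to equilibrium. The time average of price dispersion, waste per firm and shortage per firm is $O(t^{-1/2})$.
2. If aggregate excess supply is strongly monotone near equilibrium, the error is $O(1/t)$ in every year, and shortages stop after a bounded time.
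3. Under the same condition, with the schedule stopped at a suitable point, a firm with bounded offers gains only $O(1/n)$ per year in the long run by deviating.
4. If the Center splits at most one offer a year, no rule based on own sales has error $o(1/(t\ln t))$ uniformly in $n$.

**Keywords:** Walrasian equilibrium, decentralized pricing, rationing, censored demand, convergence rate, lower bound

**Mathematics Subject Classification:** 91B50, 91B32, 90C25

## Introduction

This paper asks whether firms can find equilibrium prices through actual trade, with nobody announcing a price or an excess demand, and how fast they can do so.

The starting point is the work of Vorontsova, Gasnikov, Ivanova and Nurminsky [1], which gives two mechanisms for one good. In the first, the Center sets the price by dichotomy, and convergence is geometric. In the second, the firms set prices by the subgradient method (see also [2]), and averaged outputs converge at rate $t^{-1/2}$. There the Center sends its whole order to the cheapest firms, even if they cannot fill it, and buys nothing from the others. The authors of [1] name this as the weakest point of the model and leave its removal to future work.

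Removing it changes the problem. Once the Center moves on to dearer offers, output minus sales is no longer a subgradient of the dual function. Moreover, sales never exceed output, so a firm that sells out cannot tell equilibrium from a severe shortage. The update of [1], applied to sales, would never raise a price.

The paper is arranged as follows.

Section 1 describes a market with many goods in which the Center buys in order of price. Demand that is unmet for one good may spill over to others, as in Clower's theory of effective demand [8].

Section 2 gives the price rule and shows that it carries out an approximate Walrasian adjustment, although no participant observes excess demand. The update itself is the Robbins–Monro recursion for a quantile [12]. Such recursions are used for inventory control with censored demand [13], and related heuristics for trading agents [14]. Our Lyapunov function is the dual function, a sum of planned surpluses, in the spirit of Hahn and Negishi [7].

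Section 3 derives the convergence rates. The question of who changes prices goes back to Arrow [4], and Fisher [5, 6] proved convergence, without rates, for sellers who perceive the demand they face. Ivanova, Dvurechensky, Gasnikov and Kamzolov [3] improved the rate of [1] to $1/t$ and $1/t^2$, but their Center computes and broadcasts a price. The quantitative results for tâtonnement in [9, 10, 11] use one price for each good or trade and observed demand. We know of no earlier convergence rate for competing multi-product firms that observe only their rationed sales.

Section 4 shows that a firm in a large market gains little by leaving the rule. For the static counterpart, Bertrand–Edgeworth competition in large markets, see [15].

Section 5 proves a lower bound for all rules. Near equilibrium almost every firm sells out, so almost every firm learns almost nothing. Consequently the rate $1/t$ is optimal, uniformly in $n$, up to one logarithm.

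The model has the following limitations. Goods are not stored. The firms share a schedule of two numbers, chosen from a priori bounds on the market, as the step size is in [1]. Complementarities in the Center's demand are not covered. The upper bounds hold for any treatment of equal prices, whereas the lower bound assumes that at most one offer a year is partly bought. We have not optimized the constants or closed the logarithmic gap.

## 1. The resource allocation problem with purchases in order of price

The basic problem is

$$
\sum_{k=1}^n f_k(x_k)\to\min,\qquad \sum_{k=1}^n x_k\ge C,\qquad x_k\in\mathbb R^d_+ . \tag{1}
$$

Firms are indexed by $k,i$ and goods by $g$. The norm is Euclidean unless indicated, $\mathbf 1$ is the vector of ones, and products of vectors are coordinatewise. Fix $\Lambda\ge1$, $F\ge1$ and $\sigma\in(0,1]$, and put $X=7dF^2$.

**(A)** Each $f_k:\mathbb R^d_+\to\mathbb R$ is continuous, nondecreasing and $1$-strongly convex, with $f_k(0)=0$ and $f_k((3\Lambda d+1)\mathbf 1)\le F$. Each firm starts from its own arbitrary price vector in $[0,F]^d$.

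**(B)** At prices $p\in\mathbb R^d_+$ the Center demands $nD(p)$, where $D=-\nabla v$ for a convex function $v$. The map $D$ is $\Lambda$-Lipschitz and $0\le D_g\le\Lambda$. We have $D_g(p)\ge1$ if $p_g\le X$, and $D_g(p)=0$ once $p_g$ exceeds some fixed level.

**(C)** Raising the price of one good does not reduce the demand for any other good. The other goods together gain at most $1-\sigma$ times the demand which that good loses.

Problem (1) is the case $D_g(p)=(C_g/n)\min\{1,(X+1-p_g)_+\}$, with $\sigma=1$. Posted prices will never exceed $X$, so this Center simply buys $C$ or, failing that, all there is. The normalizations $C_g/n\ge1$ and strong convexity modulus $1$ are choices of units.

Define profit, supply and average supply by

$$
\pi_k(p)=\max_{x\ge0}\{\langle p,x\rangle-f_k(x)\},\qquad x_k(p)=\arg\max_{x\ge0}\{\langle p,x\rangle-f_k(x)\},\qquad S(p)=\frac1n\sum_kx_k(p).
$$

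**Statement 1** (standard; see [16]). *The function $\pi_k$ is convex, its gradient $x_k$ is $1$-Lipschitz, and*

$$
\tfrac12\|x_k(p)-x_k(p')\|^2\le\pi_k(p)-\pi_k(p')-\langle x_k(p'),p-p'\rangle .
$$

Since $f_k$ is nondecreasing, $x_{kg}(p)=0$ when $p_g=0$. Hence for $p\ge0$

$$
0\le x_{kg}(p)\le p_g,\qquad p_g-F\le\pi_k(p)\le\tfrac12\|p\|^2. \tag{2}
$$

For $0\le a\le\frac12$ put

$$
\varphi_a(p)=\frac{1-a}{n}\sum_k\pi_k(p)+v(p),\qquad \nabla\varphi_a=(1-a)S-D .
$$

The usual dual function is $\varphi_0$. Testing $\pi_k$ at the Slater point $(3\Lambda d+1)\mathbf 1$ gives $\varphi_a(p)\ge\varphi_a(0)+\|p\|_1-F$. So $\varphi_a$ has a minimizer $p^{(a)}$ on $\mathbb R^d_+$ with $\|p^{(a)}\|_1\le F$. It is interior, because $\partial_g\varphi_a\le-1$ where $p_g=0$.

In particular $p^*=p^{(0)}$ is a Walrasian equilibrium: $S(p^*)=D(p^*)$. Write $x_k^*=x_k(p^*)$. For fixed demand these outputs solve (1). Statement 1 and the convexity of $v$ give

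$$
\frac1{2n}\sum_k\|x_k(p)-x_k^*\|^2\le\varphi_0(p)-\varphi_0(p^*). \tag{3}
$$

Trade takes place once a year. In year $t$ firm $k$ posts prices $p_k^t$ and, as in [1], offers $x_k^t=x_k(p_k^t)$. Let $r_{kg}^t\in[0,1]$ be the rejected share of its offer of good $g$. Average offers and sales are

$$
s^t=\frac1n\sum_kx_k^t,\qquad Y^t=\frac1n\sum_k(\mathbf 1-r_k^t)x_k^t .
$$

Buying in order of price means that there are cutoff prices $\omega^t\ge0$ such that

$$
r^t_{kg}=0\ \text{ if }p^t_{kg}<\omega^t_g,\qquad r^t_{kg}=1\ \text{ if }p^t_{kg}>\omega^t_g, \tag{4}
$$

$$
Y^t=D(\omega^t). \tag{5}
$$

These are the optimality conditions of the Center's purchasing problem. A solution is obtained by minimizing $v(\omega)+\frac1n\sum_{k,g}x^t_{kg}(\omega_g-p^t_{kg})_+$ over $\omega\ge0$. Any solution may be chosen. Firm $k$ observes only $r_k^t$.

We measure the error in year $t$ by the sum of price dispersion, waste, and the mismatch between purchases and demand:

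$$
\varepsilon_t=\max_{k,i}\|p_k^t-p_i^t\|+\|s^t-Y^t\|+\|Y^t-D(p_1^t)\| .
$$

## 2. The resource allocation problem when firms observe only their own sales

### 2.1. Strategy of the firms

> **Algorithm 1.**
>
> **Input:** $\tau\in(0,\frac14]$ and positive integers $B_0,B_1,\dots$
>
> In epoch $j=0,1,\dots$ put
> $$a=a_j=\tau(1+\tau)^{-j},\qquad m=\lceil1/(\tau a)\rceil,\qquad h=\tau/m .$$
> The epoch consists of $B_j$ blocks of $m$ years. In each year:
>
> 1. Firm $k$ posts $p_k^t$ and offers $x_k(p_k^t)$.
> 2. The Center buys according to (4) and (5).
> 3. Firm $k$ sets $p_k^{t+1}=p_k^t+h\,(a\mathbf 1-r_k^t)$.

Thus each firm aims to leave a small share $a$ unsold. We call $hr^t_{kg}$ a *cut*, and we put $\ell=\tau^2a$. Every cut is at most $h\le\ell$.

Throughout Sections 2 and 3 the proofs use, in place of (5), only

$$
\|Y^t-D(\omega^t)\|_\infty\le\ell . \tag{6}
$$

This slack is needed in Section 4. It also covers zero offers, for which sales do not reveal $r_{kg}^t$: a firm may offer $\max\{x_{kg}^t,\ell\}$ instead.

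From now on, constants in $O(\cdot)$ and the positive constants $c,K_1,K_2,\dots$ depend only on $d,\Lambda,\sigma,F$, and later on a parameter $\nu$. They do not depend on $n$, $\tau$, $a$ or the $B_j$. The value of $c$ may change between formulas. The number $\tau$ is taken sufficiently small in terms of these constants.

### 2.2. A Slater-type bound on posted prices

By (4), a dearer offer is never cut less than a cheaper one. So if all cuts in a year are at most $b$, then

$$
p^{t+1}_{kg}-p^{t+1}_{ig}\le\max\{p^t_{kg}-p^t_{ig},\ b\}. \tag{7}
$$

Call $\max_{k,i}(p_{kg}-p_{ig})$ the *spread* of good $g$. By (7), it never exceeds $F$.

We show by induction that all prices lie in $[0,X]$. Suppose this holds up to year $t$, and that $r^t_{kg}>0$ for some $k$. Then $\omega_g^t\le X$, so (B), (6) and (2) give

$$
Y_g^t\ge\frac12,\qquad \sum_i(1-r^t_{ig})\ge\frac n{2X}. \tag{8}
$$

Every firm $i$ that sells some of good $g$ has $x^t_{ig}\le p^t_{ig}\le p^t_{kg}$. Hence $p^t_{kg}\ge\frac12>h$, and prices stay nonnegative.

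For the upper bound let $\Pi^t=\frac1n\sum_k\pi_k(p_k^t)$. By smoothness,

$$
\Pi^{t+1}-\Pi^t\le h\big(\|Y^t\|_1-(1-a)\|s^t\|_1\big)+\frac{dh^2}2\le\frac h2\big(3\Lambda d-\|s^t\|_1\big).
$$

So $\Pi$ can increase only if some firm has $\|x_k^t\|_1<3\Lambda d$. For that firm and each unit vector $e_g$,

$$
p^t_{kg}\le f_k(x^t_k+e_g)-f_k(x^t_k)\le F.
$$

All prices in the next year are then at most $3F$, and $\Pi^{t+1}\le\frac92dF^2$ by (2). The same bound holds initially, so it holds in every case. By (2), some firm has all its prices at most $\frac92dF^2+F$. Adding the spread completes the induction, and we obtain the following lemma.

**Lemma 1.** *Under (A) and (B), all posted prices lie in $[0,X]$. The inequalities (8) hold in every year in which some offer of good $g$ is cut.*

The argument used only $h,\ell\le\frac14$ and $a\le\frac12$.

### 2.3. Emergence of a single price

**Lemma 2.** *Fix a good and a period in which all cuts are at most $\ell$. Suppose that the initial spread is at most $W$, and that the cuts of each firm add up to more than $2XW$. Then the final spread is at most $3\ell$.*

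**Proof.** Subtract the accumulated common increase from all prices, and call the results $z_k^t$. These numbers are nonincreasing in $t$. Let $z_k$ be their final values, put $\theta=1/(2X)$, and let $\zeta$ be the $\lceil\theta n\rceil$-th smallest final value.

Consider the last year in which firm $k$ is cut. By (8) and (4), at least $\theta n$ firms are then priced no higher than $k$. Their values can only decrease afterwards, so $z_k\ge\zeta-\ell$.

Now suppose that $z_k>\zeta+2\ell$, and let

$$
I=\{i:z_i\le\zeta\},\qquad J=\{i:z_i\le\zeta+\ell\}.
$$

By (7), firm $k$ is strictly dearer than every member of $J$ throughout the period. The quantity $Q^t=\sum_{i\in J}(z_k^t-z_i^t)$ is therefore nonnegative, and initially it is at most $nW$. In year $t$ it falls by $h\sum_{i\in J}(r_k^t-r_i^t)$, where every term is nonnegative. There are two cases.

If no member of $I$ is cut, the fall is at least $hr_k^t|I|\ge hr_k^t\theta n$.

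If some member of $I$ is cut, then $r_k^t=1$. Every firm with $r_i^t<1$ is priced no higher than that member, so it belongs to $J$ by (7). By (8), the fall is again at least $hr_k^t\theta n$.

Hence the cuts of firm $k$ add up to at most $W/\theta=2XW$, a contradiction. All final values thus lie in $[\zeta-\ell,\zeta+2\ell]$. ∎

Over $N$ blocks of an epoch, a firm's total cut equals $N\tau a$ minus its net price increase. Since prices are bounded, Lemma 2 applies to every sufficiently long epoch.

### 2.4. The hidden Walrasian step

We first describe one year of trade at nearly equal prices. This is the only place where (C) is used.

**Lemma 3.** *Suppose that in some year all posted price vectors are within distance $\Delta\ge\ell$ of $P\in\mathbb R^d_+$. Then:*

*(a) $\sum_g(D_g(P)-Y_g)\ge\frac\sigma2\|D(P)-Y\|-O(\Delta)$;*

*(b) if some offer of good $g$ is cut, then $Y_g\ge D_g(P)-O(\Delta)$, and otherwise $Y_g=s_g$;*

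*(c) $\|s-Y\|+\|Y-D(P)\|=O(\Delta+\|S(P)-D(P)\|)$.*

**Proof.** A cutoff cannot lie below all posted prices, since that would give $Y_g=0$, contrary to (8). So $\omega\ge P-\Delta\mathbf 1$, and the coordinatewise maximum $\tilde\omega=\max\{\omega,P\}$ satisfies $Y=D(\tilde\omega)+O(\Delta)$.

Pass from $P$ to $\tilde\omega$ one coordinate at a time, and let $\lambda_g\ge0$ be the demand lost by good $g$ at its own step. By (C), total demand falls by at least $\sigma\sum_g\lambda_g$, while $\|D(P)-D(\tilde\omega)\|\le2\sum_g\lambda_g$. This gives (a).

If an offer of $g$ is cut, then $\tilde\omega_g\le P_g+\Delta$. The other coordinates of $\tilde\omega$ are at least those of $P$, so $D_g(\tilde\omega)\ge D_g(P)-O(\Delta)$ by (C). This gives (b). Part (c) follows from (b), $Y\le s$ and $s=S(P)+O(\Delta)$. ∎

The next lemma is the key one. In a single year a typical firm sells either everything or nothing. Over a block, however, firms whose prices stay together must have had nearly the same average unsold share, which is therefore close to the share for the whole market.

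**Lemma 4.** *Suppose that a block starts with all spreads at most $6\ell$, and that all cuts in it are at most $\ell$. Let $P$ and $P'$ be the prices of firm $1$ at its start and end, and let $G=\nabla\varphi_a(P)$. Then*

$$
\varphi_a(P')\le\varphi_a(P)-c\tau\min\{\|G\|^2,\ a\|G\|\}+O(\tau^2a^2), \tag{9}
$$

*and throughout the block*

$$
\max_k\|p_k^t-P\|=O\big(\tau(a+\|G\|)\big),\qquad \varepsilon_t=O(a+\|G\|). \tag{10}
$$

**Proof.** Let $R_k=h\sum_tr_k^t\in[0,\tau]^d$ be the total cut of firm $k$ in the block. Put

$$
\delta=P'-P=\tau a\mathbf 1-R_1,\qquad \Delta=\tau a+\|\delta\|=O(\tau).
$$

By (7) the spreads remain at most $6\ell$, so $R_k=R_1+O(\ell)=O(\Delta)$. Consequently $p_k^t=P+O(\Delta)$ and $x_k^t=x_k(P)+O(\Delta)$ throughout the block.

Write $S=S(P)$, let $\bar Y$ be the average of $Y^t$ over the block, and put $E=D(P)-\bar Y$. Average the identity $s^t-Y^t=\frac1n\sum_kr_k^tx_k^t$ over the block. Since $hm=\tau$ and $\ell/\tau\le\Delta$, we get

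$$
S-\bar Y=\frac1{\tau n}\sum_kR_k\,x_k(P)+O(\Delta)=\frac{SR_1}\tau+O(\Delta).
$$

Substituting $R_1=\tau a\mathbf 1-\delta$ gives

$$
G=-\frac{S\delta}\tau-E+O(\Delta). \tag{11}
$$

Call a good *abundant* if some offer of it is cut during the block. For an abundant good, (8) gives $S_g\ge\frac12-O(\tau)\ge\frac14$. For any other good, $\delta_g=\tau a$. Hence, with $M=\sum_gS_g\delta_g^2$,

$$
\Delta^2=O(\tau^2a^2+M). \tag{12}
$$

Let $g$ be abundant. In years with a cut of $g$, Lemma 3(b) gives $Y_g^t\ge D_g(P)-O(\Delta)$. There is at least one such year, so $S_g\ge D_g(P)-O(\Delta)$. In the remaining years $Y_g^t=S_g+O(\Delta)$. Thus $E_g\le O(\Delta)$.

Averaging Lemma 3(a) gives $\sum_gE_g\ge\frac\sigma2\|E\|-O(\Delta)$. The vector $R_1$ is nonnegative and is supported on abundant goods. Therefore

$$
\langle E,\delta\rangle=\tau a\sum_gE_g-\sum_gR_{1g}E_g\ge\frac\sigma2\tau a\|E\|-O(\Delta^2).
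$$

Together with (11), this yields

$$
\langle G,\delta\rangle\le-\frac M\tau-\frac\sigma2\tau a\|E\|+O(\Delta^2). \tag{13}
$$

By the smoothness of $\varphi_a$, (12) and the smallness of $\tau$,

$$
\varphi_a(P')-\varphi_a(P)\le-\frac M{2\tau}-\frac\sigma2\tau a\|E\|+O(\tau^2a^2).
$$

Also, (11) and (12) give $\|G\|=O(\sqrt M/\tau+\|E\|+\tau a)$. According to which of these three terms is largest, we have $M/\tau\ge c\tau\|G\|^2$, or $\tau a\|E\|\ge c\tau a\|G\|$, or $\tau\|G\|^2=O(\tau^2a^2)$. Each case gives (9).

Finally, (13) implies $M\le\tau\|G\|\Delta+O(\tau\Delta^2)$. Inserting this into (12) gives $\Delta=O(\tau(a+\|G\|))$, which is the first part of (10). The second part follows from Lemma 3(c), since $S-D(P)=G+aS$. ∎

## 3. Estimates of the convergence rate

In this section $P$ and $G$ refer to the start of a block, and $V=\varphi_a(P)-\min\varphi_a$. We first fix a small $\tau$ and then a large integer $B$.

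### 3.1. The general case

Convexity and Lemma 1 give $V\le K_1\|G\|$. By (2), the gradient step $P-G/(1+\Lambda)$ stays in $\mathbb R^d_+$, so smoothness gives $\|G\|^2=O(V)$. For small $\tau$, inequality (9) shows that the next value $V'$ satisfies

$$
V'\le V+a^2\ \text{ always},\qquad V'\le V-c\tau a\|G\|\ \text{ if }\|G\|\ge a. \tag{14}
$$

In particular $V'\le(1-c\tau a)V$ whenever $V>K_1a$. After $i$ blocks starting from the value $V_0$, we therefore have

$$
V\le\max\{(K_1+1)a,\ (1-c\tau a)^iV_0\}. \tag{15}
$$

Take $B_j=\lceil B/a_j\rceil$. We claim that every epoch ends with all spreads at most $3\ell$ and with $V\le(K_1+1)a$.

In the first half of any epoch, the total cut of each price is at least $\tau B/2-1-X$. This exceeds $2XF$ for large $B$, so Lemma 2 gives the claim about spreads. Since $\ell$ decreases by a factor less than $2$ between epochs, Lemma 4 applies to every block from the middle of epoch $0$ on.

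In the middle of epoch $0$ we have $V=O(1)$, and (15) gives the claim for that epoch if $B$ is large. A change of epoch changes $V$ by $O(a)$. By induction, each later epoch starts with $V=O(a)$, and (15) again gives the claim. Moreover, $V=O(a)$ throughout these epochs.

Summing (14) over an epoch $j\ge1$ gives

$$
\sum_{\text{blocks}}(a+\|G\|)\le2aB_j+\frac{O(a)+a^2B_j}{c\tau a}=O(B/\tau).
$$

Up to factors depending on $\tau$ and $B$, a block lasts $1/a$ years and an epoch lasts $1/a^2$ years. By (10), the sum of $\varepsilon_t$ over the epoch is at most a constant times $1/a$. As $a_j$ decreases geometrically, $a$ is of order $t^{-1/2}$ in year $t$. For individual years we combine (3), (10), $\|G\|^2=O(a)$ and $\varphi_0(P)-\varphi_0(p^*)\le V+O(a)$. Epoch $0$ has bounded length and bounded errors. This proves the following theorem.

**Theorem 1.** *Assume (A)–(C). There are $\tau,B,K$, depending only on $d,\Lambda,\sigma,F$, such that Algorithm 1 with $B_j=\lceil B/a_j\rceil$ satisfies, for all $n$ and all $t\ge1$,*

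$$
\frac1t\sum_{i=1}^t\varepsilon_i\le\frac K{\sqrt t},\qquad \varepsilon_t^2+\frac1n\sum_k\|x_k^t-x_k^*\|^2\le\frac K{\sqrt t}.
$$

For problem (1), the excess cost per firm is at most $\frac1n\sum_k\langle p_k^t,x_k^t-x_k^*\rangle=O(\varepsilon_t)$. So the rate of [1] is retained with many goods and with actual sales. Here a shortage in one year is not offset against a surplus in another.

### 3.2. The case of strongly monotone excess supply

We add a local condition on the market as a whole.

**(D)** For some $\nu\in(0,1]$, the function $\varphi_0$ is $\nu$-strongly convex on the ball $\|p-p^*\|\le\nu$.

For example, (D) holds for some $\nu$ if $S-D$ is continuously differentiable near $p^*$ and has a nonsingular Jacobian there.

Under (D), $\varphi_a$ is $\nu/2$-strongly convex on this ball, and $\nabla\varphi_a(p^*)=O(a)$. For small $\tau$ it follows that $\|p^{(a)}-p^*\|$ is $O(a)$ and at most $\nu/2$. By convexity, smoothness and the boundedness of prices, the quantities

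$$
V,\qquad\|G\|^2,\qquad\|P-p^{(a)}\|^2
$$

are then within constant factors of one another. In terms of $u=V/a^2$, inequality (9) becomes

$$
u'\le u-c\tau\min\{u,\sqrt u\}+K_2\tau^2 .
$$

Put $K_3=2K_2/c$. If $u\ge K_3\tau$, then $u'\le u-K_2\tau^2$. Otherwise $u'\le2K_3\tau$. After $i$ blocks, therefore,

$$
u\le\max\{2K_3\tau,\ u_0-iK_2\tau^2\}. \tag{16}
$$

Take $B_j=B$. We claim that every epoch ends with all spreads at most $3\ell$ and with $u\le2K_3\tau$.

For large $B$, the first half of epoch $0$ reduces the spreads by Lemma 2. In its second half, (16) applies with $u_0=O(\tau^{-2})$.

At a change of epoch, $G$ changes by $O(\tau a)$. The next epoch thus starts with spreads at most $6\ell$ and with $u=O(\tau)$. By (16), $u$ remains $O(\tau)$ and ends at most $2K_3\tau$. By (10), throughout this epoch

$$
G=O(\sqrt\tau\,a),\qquad p_k^t=P+O(\tau a),\qquad P=p^*+O(a). \tag{17}
$$

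The total cut of each price is therefore at least $B\tau a-O(a)$, which exceeds $12X\ell$ for large $B$. Lemma 2 restores the bound $3\ell$ on the spreads, and the claim follows.

Next we rule out shortages. By (17), for every good,

$$
s_g^t-D_g(P)=aS_g(P)+G_g+O(\tau a)\ge a/2,
$$

because $S_g(P)\ge D_g(P)+G_g\ge1+G_g$. Suppose that no offer of some good is cut in year $t$. Lemma 3(b) then gives

$$
\sum_g(Y_g^t-D_g(P))\ge a/2-O(\tau a),
$$

whereas Lemma 3(a) bounds this sum above by $O(\tau a)$. This is impossible for small $\tau$. So every good has a cut, and every cutoff lies between the lowest and highest posted prices of its good.

Epoch $j$ now lasts a constant times $1/a_j$ years, so $a$ is of order $1/t$. We arrive at the main result.

**Theorem 2.** *Assume (A)–(D). There are $\tau,B,K$, depending only on $d,\Lambda,\sigma,F,\nu$, such that Algorithm 1 with $B_j=B$ satisfies, for all $n$, all firms $k$ and all $t\ge K$,*

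$$
\|p_k^t-p^*\|+\|x_k^t-x_k^*\|+\|\omega^t-p^*\|+\varepsilon_t\le\frac Kt . \tag{18}
$$

*In particular, in problem (1) the Center obtains its full requirement $C$ in every year $t\ge K$.*

### 3.3. Geometric convergence on horizons longer than the number of firms

Suppose also that $x^*_{kg}\ge\nu$ for all $k$ and $g$. Replace the block length by

$$
m=\min\{\lceil1/(\tau a)\rceil,\ \lceil n/\tau^2\rceil\}, \tag{19}
$$

keeping $h=\tau/m$. Epoch $0$ is unchanged. The argument of Section 3.2 remains valid provided all cuts are still at most $\ell$. We must check this when $m=\lceil n/\tau^2\rceil$, in which case $h\le\tau^3/n$.

Consider a block that starts with $G=O(\sqrt\tau\,a)$, $P=p^*+O(a)$ and spreads at most $6\ell$. Suppose that all price vectors have so far been within distance $a$ of $P$. In each of these years all offers are at least $\nu/2$, and $s^t-Y^t=O(a)$ by Lemma 3(c). Hence $\frac1n\sum_kr_{kg}^t=O(a)$.

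It follows that each cut is at most $hn\,O(a)=O(\tau^3a)\le\ell$, so the spreads remain at most $6\ell$. The mean price has moved by at most $hm\,O(a)=O(\tau a)$. All price vectors are therefore within distance $a$ of $P$ in the next year as well, which completes the check by induction.

The second value in (19) takes over after a time of order $n$. From then on each epoch lasts a constant times $n$ years, and we obtain the following.

**Theorem 3.** *Assume (A)–(D) and $x^*_{kg}\ge\nu$ for all $k,g$. With block lengths (19), Theorem 2 holds with the right side of (18) replaced by $\frac Kt\,e^{-t/(Kn)}$.*

## 4. The resource allocation problem when some firms deviate

Assume (A)–(D). Let at most $b\ge1$ firms use arbitrary strategies, possibly jointly and with full knowledge of the market. Each offers at most $X$ of each good per year, as the other firms do by (2). Put $\eta=bX/n$ and suppose that $\eta\le\tau^3$.

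The prescribed strategy is that of Theorem 2, except that the last epoch with $\ell\ge\eta$ is repeated forever. In that epoch $a\le2\eta/\tau^2$.

For the analysis, replace each deviator by a fictitious firm with the same cost. This firm follows Algorithm 1 and receives shares $r$ consistent with the actual cutoffs. Average sales computed with the fictitious firms differ from actual average sales by at most $\eta$ in each good. So (4) and (6) hold, and Section 3.2 applies. Eventually the cutoffs and the prices of all complying firms equal $p^*+O(a)$ in every year.

A deviator that produces $q$ and sells $y\le q$ is paid at most the cutoff prices. Its profit in such a year is at most

$$
\langle\omega^t,y\rangle-f_k(y)\le\pi_k(\omega^t)\le\pi_k(p^*)+O(a).
$$

A complying firm earns $\pi_k(p_k^t)-\langle p_k^t,r_k^tx_k^t\rangle$. Its prices are bounded, so the long-run average of each $r^t_{kg}$ is $a$. Its long-run average profit is therefore at least $\pi_k(p^*)-O(a)$. We summarize this as follows.

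**Theorem 4.** *Assume (A)–(D), $bX/n\le\tau^3$, offers bounded by $X$, and the stopped schedule above. There is $K$, depending only on $d,\Lambda,\sigma,F,\nu$, with the following property. Whatever any $b$ firms do, the lower limit of each complying firm's average yearly profit is at least $\pi_k(p^*)-Kb/n$. The upper limit of each deviator's average yearly profit is at most $\pi_k(p^*)+Kb/n$.*

For $b=1$, the rule is thus a $2K/n$-Nash equilibrium of the repeated game with long-run average payoffs. The unsold stock that informs the firms also prevents any one of them from creating a shortage.

## 5. A lower bound for all rules based on own sales

Take one good, an even number $n$ of firms, and the fixed requirement $C=n$. The first $n/2$ firms have cost $x^2/2$. The others have cost $\beta x^2/2$, where $\beta\in[1,3]$. Then $p^*=2\beta/(1+\beta)$ ranges over $[1,\frac32]$, and $x_k^*=p^*$ for $k\le n/2$. This family satisfies the assumptions of Theorems 2 and 3 with fixed constants.

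Consider an arbitrary rule. In year $t$ firm $k$ chooses any price and any quantity $q_k^t\ge0$. These are measurable functions of $n$, $k$, $t$, its own cost, its past shares $r_k^1,\dots,r_k^{t-1}$, and a random variable $\xi$ common to all firms. Suppose that the Center takes equally priced offers one after another, so that at most one firm a year has $0<r_k^t<1$.

Let $\rho_t>0$ bound the expected sum of misallocation and waste:

$$
\mathbb E\,\frac1n\sum_k\big(|q_k^t-x_k^*|+r_k^tq_k^t\big)\le\rho_t\qquad\text{for all }\beta . \tag{20}
$$

Theorem 2 provides a rule with $\rho_t=K/t$ for all $n$. Let $H(x)$ be the binary entropy in nats for $x\le\frac12$, and let $H(x)=\ln2$ for $x>\frac12$.

Draw $p^*$ uniformly from $[1,\frac32]$, and independently draw a firm $k$ uniformly from the first half. Let $Z_t$ be the indicator of the event $r_k^t=1$. When $Z_t=1$, the term of firm $k$ in (20) is at least $x_k^*\ge1$. Hence $\mathbb P(Z_t=1)\le2\rho_t$. Since $(k,\xi)$ is independent of $p^*$, the mutual information satisfies

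$$
I(p^*;\,k,\xi,Z_1,\dots,Z_{T-1})\le\sum_{t<T}H(2\rho_t). \tag{21}
$$

Let $T\le n/8$, and let $\hat q$ be the quantity that firm $k$ would offer in year $T$ after observing $Z_1,\dots,Z_{T-1}$. It equals $q_k^T$ unless an earlier offer of this firm was split, which has probability at most $2T/n\le\frac14$. By Markov's inequality, $|q_k^T-p^*|>8\rho_T$ has probability at most $\frac14$. Thus

$$
\mathbb P(|\hat q-p^*|\le8\rho_T)\ge\tfrac12 .
$$

If $\hat q$ and $p^*$ were independent, this probability would be at most $32\rho_T$. The data processing inequality for relative entropy [17] now bounds the left side of (21) from below by $\frac12\ln\frac1{32\rho_T}-\ln2$. Therefore

$$
\sum_{t<T}H(2\rho_t)\ge\frac12\ln\frac1{\rho_T}-3. \tag{22}
$$

Suppose next that one sequence $\rho_t$ is valid for all even $n$, so that (22) holds for all $T$. If $\rho_t\le\gamma/(t\ln t)$ for all large $t$, the left side of (22) is at most $(2\gamma+o(1))\ln T$. The right side is at least $(\frac12-o(1))\ln T$, so $\gamma\ge\frac14$.

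Also, $H(2\rho_t)=O(\rho_t\ln t+t^{-3/2})$ for $t\ge2$. If $\sum_t\rho_t$ were finite, the left side of (22) would be $o(\ln T)$, while $\rho_T\le1/T$ would hold infinitely often. This contradicts (22). We have proved the last theorem.

**Theorem 5.** *Consider the family above, with a Center that splits at most one offer a year. Every rule based on own sales that satisfies (20) obeys (22) for all $T\le n/8$. If the same bounds $\rho_t$ are attained for all even $n$, by rules that may depend on $n$, then*

$$
\limsup_{t\to\infty}\ \rho_t\,t\ln t\ge\frac14,\qquad\sum_{t=1}^\infty\rho_t=\infty .
$$

On the same family, the dichotomy of [1] has error $O(2^{-t})$ for every $n$. In a large market, replacing the announced price by each firm's own sales therefore changes the best possible rate from geometric to $1/t$, up to a logarithm. Algorithm 1 attains the rate $1/t$.
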